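# Releasing Numerical Queries Competitively with Every Error Profile

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Qiu, Dong, Yi, Wu and Li privately answer an arbitrary set $Q$ of numerical queries with error $\tilde O(\sqrt n\cdot\Delta_w(D))$ for each $w\in Q$, where $\Delta_w(D)$ is the largest contribution of a tuple of $D$ to $w$. The factor $\sqrt n$ is necessary in the worst case, but it is charged to every query on every dataset.

We give a polynomial-time, purely differentially private mechanism that retains this bound and also competes, query by query, with all private mechanisms at once. Suppose any private mechanism, even one designed for the tuples occurring in $D$, attains errors $(\alpha_w)_{w\in Q}$ on datasets made of those tuples. Then the ratios between our errors and the $\alpha_w$ have polylogarithmic root mean square. No higher moment can be bounded in this way. The same release is also optimal on every dataset, up to polylogarithmic factors, in every symmetric norm of the errors.

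**Keywords:** differential privacy; numerical queries; instance optimality

## 1 INTRODUCTION

Let $D$ be a private multiset of at most $n$ tuples from a finite universe $\mathcal X$. A *numerical query* is a public function $w:\mathcal X\to\mathbb R$, with answer $w(D)=\sum_{t\in D}w(t)$. We want differentially private (DP) answers to a finite set $Q$ of such queries, with small absolute error $\mathrm{err}_w$ on each. Write
$$\Delta_w(D)=\max_{t\in D}|w(t)|,\qquad \|w\|_D=\Big(\sum_{t\in D}w(t)^2\Big)^{1/2}.$$
In this section the privacy budget is a constant, and $\tilde O$ hides polylogarithmic factors.

Qiu et al. [19, Theorem 3.2] obtain $\mathrm{err}_w=\tilde O(\sqrt n\cdot\Delta_w(D))$. They regard $\Delta_w(D)$ as the price of answering $w$ alone and $\sqrt n$ as an optimality ratio. That ratio cannot be lowered in the worst case, but on a given instance it may be far too large for many queries.

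*Example 1.1.* Each tuple has many numerical attributes and an income in $\{0,\dots,\mathrm{poly}(n)\}$. In $D$, a group of attributes happens to increase with one hidden quantity, such as seniority. Half of the queries ask for the total income in a box over attributes of this group. The other half are arbitrary user-defined sums.

Someone who knew which tuples occur could sort them by seniority. The first half would become one-dimensional range sums, answerable with error $\tilde O(\Delta_w(D))$ by [19, Section 4.2]. This structure is a property of the private data and cannot be read off from $Q$. Moreover, the second half may force a ratio of order $\sqrt n$, so even an optimal bound on the *largest* ratio would not help the first half. □

**Truncation and multiplicative weights.** The mechanism of [19] truncates each query and then runs private multiplicative weights (PMW) [11]. Its ratio is $\tilde O(\sqrt n)$ under approximate DP and $\tilde O(n^{2/3})$ under pure DP. Fitzsimons [8] recently obtained the square-root rate for bounded queries under pure DP, and Zou [22] did so in polynomial time. Under approximate DP, the PREM mechanism [10] answers queries with values in $[0,1]$ with error $\zeta\,w(D)+\tilde O(1/\zeta)$. None of these bounds benefits from correlations among the queries.

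**Adapting to the queries or to the data.** Geometric and factorization mechanisms [2, 6, 18] do use such correlations. Their optimality guarantees concern one norm of the errors on the worst dataset. Xiao et al. [21] handle per-query targets, which must be given in advance. Instance optimality with respect to subsets of the data has been studied for means and related statistics [4, 13], but the ratio in [13] is of order $\sqrt{|Q|}$ for $|Q|$ sums.

**The new mechanism.** Call an error profile $\alpha=(\alpha_w)_{w\in Q}$ *achievable at $D$* if some DP mechanism attains it on all datasets made of tuples of $D$. There are many incomparable achievable profiles, because a mechanism can favor whichever queries it likes. We show that one release satisfies
$$\frac1{|Q|}\sum_{w\in Q}\Big(\frac{\mathrm{err}_w}{\alpha_w}\Big)^2=\tilde O(1)\qquad\text{for every }\alpha\text{ achievable at }D.\tag{1}$$
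Thus, against any competitor and for any $\eta>0$, all but an $\eta$ fraction of the queries have error $\tilde O(\alpha_w/\sqrt\eta)$. Inequality (1) is an approximate form of proportional fairness [15] for the precisions $1/\mathrm{err}_w^2$. We know of no earlier guarantee of this kind for private query release. Table 1 gives a comparison.

| Mechanism | Guarantee | Query-specific? | Instance-specific? | Uses correlations? |
|---|---|---|---|---|
| Truncation [19], also with [8, 22] | $\tilde O(\sqrt n\,\Delta_w(D))$ | ✓ | ✓ | × |
| PREM [10], values in $[0,1]$ | $\zeta\,w(D)+\tilde O(1/\zeta)$ | ✓ | ✓ | × |
| Geometric [2, 6, 18] | near-optimal in one norm, worst $D$ | × | × | ✓ |
| New method | $\tilde O(\lVert w\rVert_D)$ for all $w$, and (1) | ✓ | ✓ | ✓ |

**Table 1: Comparison of guarantees.** Note that $\|w\|_D\le\sqrt n\,\Delta_w(D)$.

*Example 1.2.* In Example 1.1, inequality (1) gives error $\tilde O(\Delta_w(D))$ on 99% of the box queries. The mechanism is told neither the hidden order nor which queries are easy. More generally, suppose an unknown $\eta$ fraction of $Q$ can be answered with ratio $\rho$ on the tuples of $D$. Then our root-mean-square ratio on those queries is $\tilde O(\rho/\sqrt\eta)$. □

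The mechanism does not need to know $\alpha$, because a linear span is unaffected by rescaling its generators. We sample queries at random and privately regress every query on the sample. If $\alpha$ is achievable, the matrix $(w(t)/\alpha_w)$ has small minors, so a typical query $w$ lies close to the sampled span at scale $\alpha_w$. The span is measured with Gaussian noise and the residuals with multiplicative weights.

Our contributions are as follows.

1. We prove (1) under pure DP and in polynomial time, for arbitrary real values. The hidden factor is polylogarithmic for every privacy budget $1/n\le\varepsilon\le1$ (Theorem 3.5).
2. The same release retains the bound of [19] for every query. It is also instance-optimal up to polylogarithmic factors in every symmetric norm, including the maximum.
3. The exponent 2 in (1) is the largest possible (Proposition 3.6).

The results are theoretical. The powers of the logarithms are large, and we have not optimized them.

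## 2 PRELIMINARIES

Datasets are *neighbors* if one is obtained from the other by adding a tuple. Replacing a tuple, as in [19], takes two such steps.

**Definition 2.1** (Differential privacy [5]). A mechanism $\mathcal M$ is $(\varepsilon,\delta)$-DP if $\Pr[\mathcal M(D)\in O]\le e^\varepsilon\Pr[\mathcal M(D')\in O]+\delta$ for all neighbors $D,D'$ and all events $O$. It is $\varepsilon$-DP if this holds with $\delta=0$.

We use the Laplace mechanism and basic adaptive composition [5]. Iterating the definition gives group privacy: for datasets $z$ steps apart, the parameters become $z\varepsilon$ and $\delta(e^{z\varepsilon}-1)/(e^\varepsilon-1)$.

**Definition 2.2.** A profile $\alpha\in(0,\infty)^Q$ is *achievable at $D$* if some $(\varepsilon,\varepsilon/10)$-DP mechanism has the following property. On every dataset of at most $n$ tuples, all of which occur in $D$, with probability at least $0.9$ it answers every $w\in Q$ with error at most $\alpha_w$.

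This competitor may depend on $D$ and may have any running time.

For $U\subseteq\mathcal X$, let $D_U$ be the tuples of $D$ in $U$. For vector-valued $f$, let $f(D)=\sum_{t\in D}f(t)$ and $\|f\|_D^2=\sum_{t\in D}\|f(t)\|^2$. Unmarked norms are Euclidean or spectral.

The notation $\tilde O$ hides powers of the logarithms of $n$, $|\mathcal X|$, the number and dimension of the queries, and $1/\beta$, where $\beta\le1/2$ is the failure probability. It hides nothing that depends on the values of the queries. Polynomial time means polynomial in the same sizes, including $|\mathcal X|$, as for PMW. We assume exact real arithmetic and sampling.

We need three building blocks. The first two are proved in Section 5 and the third in Section 4. Each mechanism is $\varepsilon$-DP for any choice of its public inputs and runs in polynomial time.

**Lemma 2.3** (Gaussian noise). *Given $f:\mathcal X\to\mathbb R^d$ and $\sigma\ge\varepsilon^{-1}\sqrt{2\ln(4|\mathcal X|/\beta)}\,\max_x\|f(x)\|$, there is a mechanism whose output equals $f(D)+N(0,\sigma^2I)$ except on an event of probability $\beta$.*

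**Lemma 2.4** (Many sums, with error bars). *There is $\lambda=\tilde O(1/\varepsilon)$ with the following property. Given finitely many functions $f:\mathcal X\to\mathbb R^d$, a mechanism returns estimates $\hat f$ and numbers $\mathrm{bar}_f$ such that, with probability $1-\beta$, every $f$ satisfies*
$$\|\hat f-f(D)\|\le\mathrm{bar}_f\le\sqrt\lambda\,\|f\|_D+\lambda\max_x\|f(x)\|.$$

**Lemma 2.5** (Preconditioning). *There is $\kappa=\tilde O(1/\varepsilon)$ with the following property. Let $U\subseteq\mathcal X$, $v:U\to[-1,1]^r$ and $\nu\ge\kappa r$ be given. For $V\subseteq U$, write $M_V=I+\sum_{t\in D_V}v(t)v(t)^\top$. A mechanism returns $U'\subseteq U$ and an invertible matrix $T$ with $\|Tv(x)\|^2\le2r/\nu$ for all $x\in U'$. With probability $1-\beta$,*
$$|D_{U\setminus U'}|\le\nu,\qquad TM_{U'}T^\top\preceq I,\qquad TM_UT^\top\succeq I/6.$$

## 3 ARBITRARY NUMERICAL QUERIES

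Fix $1/n\le\varepsilon\le1$. We first show that achievability forces queries to be well approximated by one another. We then truncate the queries, compute these approximations privately, and combine several runs.

The whole mechanism makes $\tilde O(1)$ calls to the building blocks, and the bound on this number does not depend on their parameters. Each call gets an equal share of $\varepsilon$ and of $\beta/2$. We fix two parameters of size $\tilde O(1/\varepsilon)$.

- The parameter $\lambda\ge1/\varepsilon$ is valid for all calls to Lemma 2.4. We also take it large enough for the following to count as part of the success of a call to Lemma 2.3: for any $|Q|$ vectors $g$ fixed beforehand, $|\langle g,\hat f-f(D)\rangle|\le\lambda\|g\|\max_x\|f(x)\|$. This follows from the Gaussian tail bound.
- The parameter $\kappa\ge\lambda J^4$ is valid for all calls to Lemma 2.5. Here $J=\lceil\log_qn\rceil+2$ and $q=24/23$.

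### 3.1 From Achievable Profiles to Small Residuals

Call $a\in(0,\infty)^Q$ *admissible* if every square submatrix of $(w(t)/a_w)_{w\in Q,\,t\in D}$ of order at most $\varepsilon n$ has determinant at most 1 in absolute value. In particular, $a_w\ge\Delta_w(D)$.

The next lemma is a version of the determinant lower bound, which comes from discrepancy theory [16] and was connected to privacy in [17, 18].

**Lemma 3.1.** *If $\alpha$ is achievable at $D$, then $13\varepsilon\alpha$ is admissible.*

*Proof.* Fix a set $G$ of $j\le\varepsilon n$ queries and tuples $t_1,\dots,t_j$ of $D$. We may assume that the columns $B_i=(w(t_i)/\alpha_w)_{w\in G}$ are independent. Gram–Schmidt gives orthonormal vectors $u_i$ with $\rho_i:=\langle u_i,B_i\rangle>0$ and $|\det B|=\prod_i\rho_i$.

Let $z=\lfloor1/\varepsilon\rfloor$. Form a random dataset by including $z$ copies of $t_i$ with probability $1/2$, independently for each $i$. It has at most $n$ tuples. Run the competitor on it, and let $\xi\in\mathbb R^G$ list the signed errors divided by $\alpha_w$. Call $i$ *bad* if $|\langle u_i,\xi\rangle|\ge z\rho_i/2$.

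Condition on all choices except the $i$th. The two possible datasets are $z$ steps apart, and their normalized answers differ by $z\rho_i$ in direction $u_i$. Hence every output makes $i$ bad on at least one of them. Let $\pi_0,\pi_1$ be the two probabilities that $i$ is bad. Group privacy gives $1-\pi_0\le e\pi_1+0.18$, and symmetrically. So $i$ is bad with probability at least $0.82/(1+e)>1/5$.

The ratio $\sum_{i\text{ bad}}\rho_i^2/\sum_i\rho_i^2$ lies in $[0,1]$ and has mean at least $1/5$. It is therefore at least $1/10$ with probability at least $1/9$. In that case $\|\xi\|^2\ge z^2\sum_i\rho_i^2/40$. On the other hand, $\|\xi\|^2\le j$ with probability at least $0.9$. The two events intersect, so the AM–GM inequality gives $|\det B|^{1/j}\le\sqrt{40}/z\le13\varepsilon$. □

For a sub-multiset $S$ of $D$, define the regularized distance
$$d_S(w;w_1,\dots,w_r)^2=\min_{y\in\mathbb R^r}\Big\|w-\sum_iy_iw_i\Big\|_S^2+\sum_iy_i^2\Delta_{w_i}(D)^2.$$
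It does not refer to any profile. We bound it by a leave-one-out argument, similar to the analysis of uniform row sampling in [3].

**Lemma 3.2.** *Let $|S|\le m$ and $r+1\le\min\{m,\varepsilon n\}$. Draw $w_1,\dots,w_r$ independently and uniformly from $Q'\subseteq Q$. Then every admissible $a$ satisfies*
$$\frac1{|Q'|}\sum_{w\in Q'}\frac{\mathbb E\,d_S(w;w_1,\dots,w_r)^2}{a_w^2}\le\frac{2em\ln(en)}{r+1}.$$

*Proof.* Fix any queries $w_0,\dots,w_r$. Take the matrix $(w_i(t)/a_{w_i})_{0\le i\le r,\,t\in S}$ and append a diagonal block with entries $\Delta_{w_i}(D)/a_{w_i}\le1$. The result has at most $2m$ columns. Expanding along the appended columns shows that all its minors are at most 1 in absolute value.

Let $d_i$ be the distance $d_S$ from $w_i$ to the other $r$ queries, divided by $a_{w_i}$. It is at most the Euclidean distance from row $i$ to the span of the other rows. So the product of $d_i^2$ over any $j$ rows is at most their Gram determinant. By Cauchy–Binet, that determinant is at most $\binom{2m}j\le(2em/j)^j$.

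The $j$th largest $d_i^2$ is thus at most $2em/j$, and $\sum_id_i^2\le2em\ln(en)$. Now draw $w_0,\dots,w_r$ independently from $Q'$. By symmetry, all $r+1$ terms have the same expectation. □

### 3.2 Finding Truncation Thresholds

We truncate as in [13, 19], but use Lemma 2.4 so that fewer tuples are cut off.

**Lemma 3.3.** *One successful call to Lemma 2.4 yields, for every $w\in Q$, a threshold $\tau_w\le\Delta_w(D)$ such that at most $8\lambda$ tuples of $D$ have $|w(t)|>\tau_w$.*

*Proof.* Estimate the counting queries $f=\mathbf 1[|w|>\tau]$ for all $w$ and all $\tau\in\{0\}\cup\{|w(x)|:x\in\mathcal X\}$. Let $\tau_w$ be the least $\tau$ with $\hat f\le\mathrm{bar}_f$, or 0 if there is none. The value $\tau=\Delta_w(D)$ qualifies, because its true count is 0. The true count $c$ at $\tau_w$ satisfies $c\le2\,\mathrm{bar}_f\le2\sqrt{\lambda c}+2\lambda$, so $c\le8\lambda$. □

Put $\bar w=w\cdot\mathbf 1[|w|\le\tau_w]$. Then
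$$|w(D)-\bar w(D)|\le8\lambda\Delta_w(D),\qquad\|w-\bar w\|_D^2\le8\lambda\Delta_w(D)^2.\tag{2}$$

### 3.3 Regression on Sampled Queries

Algorithm 1 estimates $\bar w(D)$ for all $w$ in a given set $Q'\subseteq Q$, and returns an error bar $\mathrm{bar}_w$ with each estimate. Its guarantee is as follows, with expectations conditional on everything that precedes the run.

**Lemma 3.4.** *A run of Algorithm 1 determines random variables $Y_w\ge0$, for $w\in Q'$, with two properties.*

1. *If all calls succeed, the estimate of $\bar w(D)$ has error at most $\mathrm{bar}_w$, and $\mathrm{bar}_w\le\tilde O(1/\varepsilon)\sqrt{Y_w}$.*
2. *Every admissible $a$ satisfies $|Q'|^{-1}\sum_{w\in Q'}\mathbb E[Y_w]/a_w^2=\tilde O(1)$.*

The algorithm works in *phases*. A phase starts with at most $m$ unhandled tuples and passes at most $m/2$ of them on. It consists of *stages*, each of which enlarges the sample of queries and takes one preconditioned gradient step in every regression.

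> **Algorithm 1: One run on $Q'$**
>
> Set $\mathcal X'\leftarrow\mathcal X$, and set all estimates and bars to 0. For $m=n,\lfloor n/2\rfloor,\lfloor n/4\rfloor,\dots,1$:
>
> 1. Set $\nu\leftarrow m/(4J)$ and $U\leftarrow\mathcal X'$. Draw fresh independent uniform queries $w_1,\dots,w_n$ from $Q'$. For each $w\in Q'$, set $c_w\leftarrow\bar w$ and $s_w\leftarrow\tau_w$, and let $b_w$ be the empty vector.
> 2. For $j=1,2,\dots$, as long as $\theta_j:=2q^{j-1}/\nu\le1/\kappa$:
>    - (a) Let $r_j=\lfloor q^{j-1}\rfloor$. Delete from $U$ every $x$ with $|w_i(x)|>\tau_{w_i}$ for some $i\le r_j$. Let $v(x)=(w_i(x)/\tau_{w_i})_{i\le r_j}$, with $0/0=0$. Pad each $b_w$ with zeros to length $r_j$.
>    - (b) Apply Lemma 2.5 to $(U,v,\nu)$, obtaining $U'$ and $T$. Let $z_j(x)=Tv(x)$.
>    - (c) With one call to Lemma 2.4, compute for all $w$ an estimate $\hat g_{w,j}$ of $g_{w,j}=\sum_{t\in D_{U'}}c_w(t)z_j(t)-Tb_w$.
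>    - (d) Set $b_w\leftarrow b_w+T^\top\hat g_{w,j}$, $\ c_w\leftarrow c_w-\langle\hat g_{w,j},z_j\rangle$, $\ s_w\leftarrow s_w+\sqrt{\theta_j}\,\|\hat g_{w,j}\|$, and $U\leftarrow U'$.
> 3. For each stage $j$, estimate $z_j(D_U)$ by $\hat z_j$, using Lemma 2.3 with the smallest allowed $\sigma$. With one call to Lemma 2.4, estimate every $c_w(D_U)$ by $\hat c_w$.
> 4. Add $\hat c_w+\sum_j\langle\hat g_{w,j},\hat z_j\rangle$ to the estimate for $w$. Add $\mathrm{bar}_{c_w}+\lambda s_w$ to $\mathrm{bar}_w$. Set $\mathcal X'\leftarrow\mathcal X'\setminus U$.

*Proof of Lemma 3.4.* Let $S$ denote $D_{\mathcal X'}$ at the start of a phase. Define
$$Y_w=\Delta_w(D)^2+\sum_{\text{phases with }|S|\le m}\ \sum_{\text{stages }j}\frac{r_j+1}m\,d_S(w;w_1,\dots,w_{r_j})^2.$$
There are $O(\log(2n))$ phases, each with at most $J$ stages. The multiset $S$ is determined before the queries of its phase are drawn, and $r_j+1\le\theta_j\nu\le\varepsilon m$. So property 2 follows from Lemma 3.2.

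For property 1, assume that all calls succeed.

*Every tuple is counted once.* Step 2(a) deletes at most $8\lambda r_j\le\nu$ tuples. Step 2(b) applies because $\nu\ge\kappa r_j$, and it deletes at most $\nu$ more. A phase therefore passes on at most $2\nu J=m/2$ tuples. Hence $|S|\le m$ in every phase, and no tuple remains after the last one.

*The bars are valid.* On the current set $U$ we have $\|z_j(x)\|^2\le\theta_j$ for every completed stage $j$, and
$$c_w=\bar w-\langle b_w,v\rangle=\bar w-\sum_j\langle\hat g_{w,j},z_j\rangle,\qquad|c_w|\le s_w.$$
So step 4 estimates $\bar w(D_U)$ with error at most $\mathrm{bar}_{c_w}+\lambda\sum_j\sqrt{\theta_j}\|\hat g_{w,j}\|\le\mathrm{bar}_{c_w}+\lambda s_w$.

*Each stage makes progress.* Fix $w$ and a stage, and drop their subscripts. Let $U$ be the set after step 2(a), and let $b$ be the coefficient vector before the update. For $V\subseteq U$ put
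$$F_V(b)=\|\bar w-\langle b,v\rangle\|_{D_V}^2+\|b\|^2.$$
For every $y$,
$$F_{U'}(b+T^\top y)=F_{U'}(b)-2\langle g,y\rangle+y^\top TM_{U'}T^\top y,\tag{3}$$
and the last term lies between 0 and $\|y\|^2$. Taking $y=g$ gives $\|g\|^2\le F_{U'}(b)\le F_U(b)$. Taking $y=\hat g$ shows that the new objective value is at most $F_{U'}(b)-\|g\|^2+\|\hat g-g\|^2$.

Let $b+T^\top y^*$ minimize $F_U$, with minimum $F^*$. Then
$$\|y^*\|^2\le6\,y^{*\top}TM_UT^\top y^*=6\,(F_U(b)-F^*)\le6F_U(b).$$
Since $F_{U'}\le F_U$, equation (3) gives $2\langle g,y^*\rangle\ge F_{U'}(b)-F^*$. Expanding $\|g-y^*/12\|^2\ge0$, we get
$$\|g\|^2\ge\tfrac1{12}\big(F_{U'}(b)-F^*\big)-\tfrac1{24}F_U(b).$$
Write $F_j$ for the objective value at the start of stage $j$, with $F_1=\|\bar w\|_S^2$, and write $F_j^*$ for the minimum in that stage. Step 2(a) cannot increase the objective, so
$$F_{j+1}\le\tfrac{23}{24}F_j+\tfrac1{12}F_j^*+\|\hat g_j-g_j\|^2.\tag{4}$$

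*The bars are small.* Let $s_j$ be the value of $s_w$ at the start of stage $j$. Put $\rho_j=\sqrt{\theta_jF_j}$ and $p_j=\sqrt{\theta_jF_j^*}$. By Lemma 2.4 and $\lambda\theta_j\le J^{-4}$,
$$\sqrt{\theta_j}\,\|\hat g_j-g_j\|\le\sqrt{\lambda\theta_j}\,\rho_j+\lambda\theta_js_j\le J^{-2}(\rho_j+s_j).$$
Now use (4) with $\theta_{j+1}=q\theta_j$, and $\|g_j\|^2\le F_j$. This gives
$$\rho_{j+1}\le\rho_j+p_j+2J^{-2}(\rho_j+s_j),\qquad s_{j+1}\le s_j+\rho_j+J^{-2}(\rho_j+s_j).$$
Hence $u_j=\rho_j+s_j/J$ satisfies $u_{j+1}\le(1+4/J)u_j+p_j$. Also $u_1\le(\sqrt{8J}+1)\Delta_w(D)$.

Let $k$ be the first index with $\theta_k>1/\kappa$, where possibly $k=1$. Then $F_k\le\kappa\rho_k^2$. The phase therefore increases $\mathrm{bar}_w$ by at most
$$\sqrt{\lambda F_k}+2\lambda s_k\le2\kappa Ju_k\le2e^4\kappa J\Big(u_1+\sum_{j<k}p_j\Big).$$

Finally, let $y$ attain $d:=d_S(w;w_1,\dots,w_{r_j})$. Evaluating $F_U$ at $(y_i\tau_{w_i})_i$ and using (2) gives $F_j^*\le2d^2+16\lambda\Delta_w(D)^2$. Since $\theta_j\le8J(r_j+1)/m$,
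$$p_j^2\le16J\,\frac{r_j+1}m\,d^2+\Delta_w(D)^2.$$
Summing over phases and stages and applying Cauchy–Schwarz proves property 1. □

### 3.4 Combining the Runs

Error bars are public, so we can keep the best of several estimates. Repetition turns the expectation in Lemma 3.4 into a bound that holds for all profiles at once.

> **Algorithm 2: Mechanism for numerical queries**
>
> 1. Find the thresholds by Lemma 3.3. Estimate every $\bar w(D)$ directly by Lemma 2.4.
> 2. Set $Q'\leftarrow Q$. While $Q'$ is nonempty:
>    - (a) Run Algorithm 1 on $Q'$ independently $\lceil\log_2(4|Q|/\beta)\rceil$ times. Let $\mathrm{bar}_w(Q')$ be the least bar obtained for $w$ in these runs.
>    - (b) Keep in $Q'$ only the $\lfloor|Q'|/2\rfloor$ queries with the largest $\mathrm{bar}_w(Q')$.
> 3. For each $w\in Q$, output the estimate with the least bar among all those computed.

A norm is *symmetric* if it is invariant under permutations and sign changes of the coordinates.

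**Theorem 3.5.** *Let $Q$ be any finite set of queries $w:\mathcal X\to\mathbb R$, and let $1/n\le\varepsilon\le1$. Algorithm 2 is $\varepsilon$-DP and runs in polynomial time. There is $\Gamma=\log^{O(1)}(2n|\mathcal X||Q|/\beta)$ such that, for every dataset $D$ of at most $n$ tuples, the following hold together with probability $1-\beta$.*

*(a) For every $w\in Q$,*
$$\mathrm{err}_w\le\Gamma\Big(\frac{\|w\|_D}{\sqrt\varepsilon}+\frac{\Delta_w(D)}\varepsilon\Big)\le2\Gamma\sqrt{n/\varepsilon}\;\Delta_w(D).$$

*(b) For every profile $\alpha$ achievable at $D$,*
$$\frac1{|Q|}\sum_{w\in Q}\Big(\frac{\mathrm{err}_w}{\alpha_w}\Big)^2\le\Gamma^2.$$

*(c) For every profile $\alpha$ achievable at $D$ and every symmetric norm, $\|\mathrm{err}\|_{\rm sym}\le\Gamma\|\alpha\|_{\rm sym}$.*

*Proof.* The data is accessed only through the building blocks, on inputs determined by earlier outputs and independent randomness. Privacy follows by composition. Each of the $\tilde O(1)$ calls takes polynomial time, as does the remaining work.

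By Markov's inequality, a run has $Y_w\le2\,\mathbb E[Y_w]$ with probability at least $1/2$. The sizes of the sets $Q'$ sum to at most $2|Q|$. So, with probability $1-\beta/2$, every $Q'$ and every $w\in Q'$ have such a run. Assume this, and assume that all calls succeed. This event does not refer to any profile.

By (2), $\mathrm{err}_w$ is at most the least bar for $w$ plus $8\lambda\Delta_w(D)$. The bar from step 1 gives (a).

Let $\alpha$ be achievable. Apply Lemma 3.4 with $a=13\varepsilon\alpha$, which is admissible by Lemma 3.1. The factors of $\varepsilon$ cancel. For some $\Gamma_0=\tilde O(1)$, every set $Q'$ in step 2 and every $w\in Q$ satisfy
$$\frac1{|Q'|}\sum_{w'\in Q'}\Big(\frac{\mathrm{bar}_{w'}(Q')}{\alpha_{w'}}\Big)^2\le\Gamma_0^2,\qquad8\lambda\Delta_w(D)\le\Gamma_0\alpha_w.\tag{5}$$
Taking $Q'=Q$ proves (b).

For (c), let $\alpha_{(j)}$ be the $j$th largest entry of $\alpha$. Consider an iteration with $|Q'|\ge4(j-1)$, and let $\theta$ be the largest bar of a query that it discards. At least half of $Q'$ has bar at least $\theta$, and at most a quarter has $\alpha_w>\alpha_{(j)}$. So (5) gives $\theta\le2\Gamma_0\alpha_{(j)}$.

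At most $4(j-1)$ queries survive all such iterations. At most $j-1$ queries have truncation error above $\Gamma_0\alpha_{(j)}$. Therefore at most $5(j-1)$ errors exceed $3\Gamma_0\alpha_{(j)}$, and the $i$th largest error is at most $3\Gamma_0\alpha_{(\lceil i/5\rceil)}$. The vector $(\alpha_{(\lceil i/5\rceil)})_i$ is a sum of five vectors, each dominated by a permutation of $\alpha$. Thus $\Gamma\ge15\Gamma_0$ suffices. □

**Optimality.** Part (b) compares our errors with a competitor's only on average over the queries. This is unavoidable, and no higher moment can replace the second.

**Proposition 3.6.** *Let $\varepsilon=1$ and let $n$ be a power of 2. There is a set $Q$ of $n$ queries on a universe of size $n$ with the following property. Every $(1,1/10)$-DP mechanism has a dataset $D$ on which, with probability greater than $1/10$, some achievable $\alpha$ satisfies*
$$\Big(\frac1{|Q|}\sum_{w\in Q}(\mathrm{err}_w/\alpha_w)^p\Big)^{1/p}\ge\frac{n^{1/2-1/p}}{42}\qquad\text{for all }p>2.$$

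*Proof.* Take the rows of a Hadamard matrix, whose determinant has absolute value $n^{n/2}$. By Lemma 3.1, the constant profile $\sqrt n/14$ is not achievable at the dataset $\mathcal X$. So on some $D$, with probability greater than $1/10$, some query $w$ has error above $\sqrt n/14$.

Now answer $w$ by the Laplace mechanism and all other queries by 0. This achieves the profile that equals 3 at $w$ and $n$ elsewhere. □

**Remark.** One may require the competitor to be accurate only on sub-multisets of $D$, in the spirit of [4, 13]. The proof of Lemma 3.1 with $z=1$ then shows that $7\alpha$ is admissible. So (b) and (c) hold against these competitors with $\Gamma/\varepsilon$ in place of $\Gamma$.

**Remark.** The logarithmic factors in (a) exceed those of PMW. To keep the smaller ones, spend half of the budget on a worst-case mechanism such as [22] for the bounded queries $\bar w/\tau_w$. If its error bound is $A$, add its rescaled answers as candidates with bars $A\tau_w$. Then also $\mathrm{err}_w\le(A+8\lambda)\Delta_w(D)$.

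## 4 PRIVATE PRECONDITIONING

Lemma 2.5 must work when the dimension is almost linear in the number of tuples. Adding Gaussian noise to the whole covariance matrix is too inaccurate there. Instead, we multiply that matrix by only $\tilde O(1)$ vectors and use the finiteness of $\mathcal X$.

### 4.1 Estimating a Covariance in Spectral Norm

**Lemma 4.1.** *There is $\kappa_0=\tilde O(1/\varepsilon)$ with the following property. Given public vectors $z_x\in\mathbb R^r$, $x\in\mathcal X$, and $\nu\ge\kappa_0r$, a polynomial-time $\varepsilon$-DP mechanism returns $\omega:\mathcal X\to[0,1]$ and $\hat W\succeq0$. If $\sum_{t\in D}z_tz_t^\top\preceq I$, then with probability $1-\beta$,*
$$\sum_{t\in D}(1-\omega(t))\le\nu,\qquad\Big\|\hat W-\sum_{t\in D}\omega(t)z_tz_t^\top\Big\|\le\frac16.$$

The mechanism combines sketched matrix multiplicative weights [1] with the noisy power method [12]. We use an ordered product in place of a matrix exponential, so that each factor acts only on vectors for which its sensitivity has been checked. The product is analyzed by complex interpolation, an idea taken from the multivariate Golden–Thompson inequality [9, 20].

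Choose an integer $N=O(\log^2(2r))$ with $\sqrt N\ge78L$, where $L=\frac12\ln(300r(N+1))$. Put $\eta=N^{-1/2}$ and $\theta=601(N+1)r/\nu$. Let $\Omega$ consist of the $(N+1)$th roots of unity multiplied by $\eta$.

Round $j=1,\dots,N$ publishes a set $U_j$ and a matrix $0\preceq\hat W_j\preceq I$. Write
$$W_j=\sum_{t\in D_{U_j}}z_tz_t^\top,\qquad R_j=W_j-\hat W_j.$$
A *probe* for $\zeta\in\Omega$ is a sequence
$$y_0=g_0,\qquad y_i=y_{i-1}+\zeta\big((W_iy_{i-1}+g_i)-\hat W_iy_{i-1}\big),$$
where the $g_i\in\mathbb C^r$ are fresh standard complex Gaussian vectors. Round $j$ has three steps.

1. For each $\zeta\in\Omega$, run $\tilde O(N)$ fresh probes up to index $j-1$. Let $\hat b_x(\zeta)$ be the average of $|z_x^\top y_{j-1}|^2$ over them.
2. Let $U_j=\{x:\|z_x\|^2+\sum_\zeta\hat b_x(\zeta)\le\theta\}$. Use the Laplace mechanism to obtain estimates $B_\zeta$ of $\sum_{t\in D_{U_j}}\hat b_t(\zeta)$.
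3. By semidefinite programming, find $\hat h\ge0$ such that $\hat W_j:=\sum_x\hat h_xz_xz_x^\top\preceq I$ and $|\sum_x\hat h_x\hat b_x(\zeta)-B_\zeta|\le\eta r$ for all $\zeta$. If none is found, set $\hat W_j=0$.

The output is $\omega=\frac1N\sum_j\mathbf 1_{U_j}$ and $\hat W=\frac1N\sum_j\hat W_j$.

*Proof of Lemma 4.1.* *Privacy.* A probe accesses the data only through $W_iy_{i-1}+g_i$. We compute this by Lemma 2.3, in real dimension $2r$ with $\sigma^2=1/2$, applied to
$$f(x)=\mathbf 1[x\in U_i]\,z_x(z_x^\top y_{i-1}).$$
We first clip $f(x)$ to norm $C\theta$, for a sufficiently large $C=\tilde O(1)$. Step 2 has $\ell_1$-sensitivity $\theta$.

There are $\tilde O(1)$ accesses, and we split the budget equally among them. For a suitable $\kappa_0$, the value $\theta$ is at most $\varepsilon$ divided by any desired polylogarithmic factor. Then Lemma 2.3 applies, and all Laplace errors are at most $\eta r/2$ with probability $1-\beta/4$.

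*The probes.* Consider the ideal process, with exact Gaussian noise and no clipping. Given the earlier rounds, $y_i$ is a circular complex Gaussian with covariance $\Sigma_i=\Sigma_i(\zeta)$, where
$$\Sigma_0=I,\qquad\Sigma_i=(I+\zeta R_i)\Sigma_{i-1}(I+\zeta R_i)^*+\eta^2I.$$
So $|z_x^\top y_i|^2$ is exponentially distributed with mean $z_x^\top\Sigma_iz_x$. By a Chernoff bound, with probability $1-\beta/4$,
$$\big|\hat b_x(\zeta)-z_x^\top\Sigma_{j-1}z_x\big|\le\eta\,z_x^\top\Sigma_{j-1}z_x\tag{6}$$
for all $x$, $\zeta$ and rounds $j$.

When (6) holds in round $i$, each $x\in U_i$ has $\|z_x\|^2\le\theta$ and $z_x^\top\Sigma_{i-1}z_x\le2\theta$. Except with probability $\beta/4$, no later probe then needs clipping. Allow a total failure probability of $\beta/4$ for the calls to Lemma 2.3. Outside these events the actual process equals the ideal one.

*The traces stay bounded.* Step 3 is feasible, with slack in the linear constraints, because the histogram of $D_{U_j}$ is a solution. Both $W_j$ and $\hat W_j$ lie between 0 and $I$, so $\|R_j\|\le1$. Both are also nonnegative combinations of the matrices $z_xz_x^\top$, so (6) gives
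$$|\operatorname{tr}(R_j\Sigma_{j-1})|\le2\eta r+2\eta\operatorname{tr}\Sigma_{j-1}.$$
The recursion for $\Sigma_j$ now yields $\operatorname{tr}\Sigma_j+r\le(1+5\eta^2)(\operatorname{tr}\Sigma_{j-1}+r)$. Hence $\operatorname{tr}\Sigma_j\le2e^5r\le300r$ throughout.

It follows that in each round
$$\sum_{t\in D}\Big(\|z_t\|^2+\sum_\zeta\hat b_t(\zeta)\Big)\le r+600(N+1)r\le\theta\nu.$$
So at most $\nu$ tuples lie outside each $U_j$. This proves the first claim.

*Interpolation.* Let $P(\zeta)=(I+\zeta R_N)\cdots(I+\zeta R_1)$. For $\zeta\in\Omega$ we have $P(\zeta)P(\zeta)^*\preceq\Sigma_N(\zeta)$, so $\|P(\zeta)\|^2\le300r$.

Fix a real unit vector $u$, and let $\varphi(\xi)=u^\top P(\eta\xi)u$. This polynomial has degree at most $N$, and $|\varphi|^2\le300r$ at the $(N+1)$th roots of unity. Parseval's identity and Cauchy–Schwarz give $|\varphi|\le e^L$ on the closed unit disc. On the imaginary diameter, the symmetry of each $R_j$ gives $|\varphi|\le(1+\eta^2)^{N/2}\le e^{1/2}$.

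On the right half-disc, $\frac4\pi\operatorname{Re}\arctan\xi$ is bounded and harmonic. It equals 0 on the open diameter and 1 on the open arc. Apply the maximum principle to the subharmonic function $\ln|\varphi|$, there and symmetrically on the left half-disc. For $|\xi|\le1/2$ this gives
$$\ln|\varphi(\xi)|\le\tfrac12+\tfrac{4L}\pi\,|\operatorname{Re}\arctan\xi|\le\tfrac12+2L|\xi|.$$
Cauchy's estimate on the circle $|\xi|=1/L$ shows that $|\varphi'(0)|\le e^{5/2}L\le13L$. But $\varphi'(0)=\eta\,u^\top(\sum_jR_j)u$. Therefore $\|\frac1N\sum_jR_j\|\le13L/\sqrt N\le1/6$, which is the second claim. □

### 4.2 Reducing the Condition Number

We now apply recursive preconditioning, following [14].

*Proof of Lemma 2.5.* Extend $v$ by zero outside $U$. For weights $\omega$, write $M(\omega)=I+\sum_{t\in D}\omega(t)v(t)v(t)^\top$. Start with $\omega_0=\mathbf 1_U$ and $T_0=I/\sqrt{1+rn}$. We take $K=\lceil\log_2(1+rn)\rceil$ steps, splitting $\varepsilon$ and $\beta$ equally, and maintain the invariant $T_jM(\omega_j)T_j^\top\preceq I$.

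In step $j$, apply Lemma 4.1 to $z_x=\sqrt{\omega_j(x)}\,T_jv(x)$ with allowed loss $\nu/(4K)$, obtaining $\omega$ and $\hat W$. Set
$$\omega_{j+1}=\omega_j\omega,\qquad H=\hat W+T_jT_j^\top+I/3,\qquad T_{j+1}=H^{-1/2}T_j.$$
With $A=T_jM(\omega_{j+1})T_j^\top$ we have $A\preceq H\preceq A+I/2$. The first inequality preserves the invariant.

Let $\mu_j$ be the least eigenvalue of $T_jM_UT_j^\top$. The second inequality gives $H\preceq(1+\frac1{2\mu_j})T_jM_UT_j^\top$. So $1/\mu_{j+1}\le1+1/(2\mu_j)$. Since $1/\mu_0\le1+rn$, we get $\mu_K\ge1/3$.

Return $T=T_K/\sqrt2$ and
$$U'=\{x\in U:\omega_K(x)\ge1/2,\ \|Tv(x)\|^2\le2r/\nu\}.$$
Both matrix inequalities follow, using $M_{U'}\preceq2M(\omega_K)$. The total weight lost is at most $\nu/4$, so at most $\nu/2$ tuples fail the first condition. Over the other tuples, $\sum_t\|Tv(t)\|^2\le r$. So at most $\nu/2$ of them fail the second. □

## 5 DEALING WITH PURE PRIVACY

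It remains to prove Lemmas 2.3 and 2.4. Both rest on Zou's observation [22] that sparse noise on the input turns a lower bound on the curvature of the log-likelihood into pure privacy. We use a lattice version of that argument.

### 5.1 Smoothing the Input

Let $h$ be the histogram of $D$, and let $\ell=\ln(4|\mathcal X|/\beta)$. Let $\mathcal Z_s$ be the law of a vector $Z\in\mathbb R^{\mathcal X}$ with independent coordinates, where $\Pr[Z_x=sj]\propto e^{-\ell|j|}$ for $j\in\mathbb Z$. Then $\Pr[Z\ne0]\le\beta/2$.

Suppose a procedure accepts any real vector $v$. Let $p(v)>0$ be the likelihood of a fixed outcome, and assume that $p$ and its first two derivatives are bounded. Put $G(v)=\ln\mathbb E\,p(v+Z)$. Shifting one coordinate of $Z$ gives
$$|G(v+s\mathbf e_x)-G(v)|\le\ell.\tag{7}$$
Let $\mathbb E_*$ be expectation over $Z$ reweighted by $p(v+Z)$. Differentiation gives
$$\partial_xG=\mathbb E_*\partial_x\ln p,\qquad\partial_x^2G=\mathbb E_*\partial_x^2\ln p+\operatorname{Var}_*(\partial_x\ln p)\ge\mathbb E_*\partial_x^2\ln p.\tag{8}$$

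Take $s=2\ell/\varepsilon$, and suppose that
$$\partial_x^2G\ge-\varepsilon^2/(2\ell)\quad\text{everywhere, for all }x\text{ and all outcomes.}\tag{9}$$
Taylor's formula gives $G(v\pm s\mathbf e_x)\ge G(v)\pm s\,\partial_xG(v)-\ell$. Together with (7), this yields $|\partial_xG|\le2\ell/s=\varepsilon$. So running the procedure on $h+Z$ is $\varepsilon$-DP.

*Proof of Lemma 2.3.* Output $\sum_x(h_x+Z_x)f(x)+N(0,\sigma^2I)$. Here $\partial_x^2\ln p=-\|f(x)\|^2/\sigma^2$, so (8) gives (9). □

Next we extend the argument to selections in which each universe element pays only for the chosen functions that involve it. This is a form of individual accounting, as in [7, 10].

A *selection process* has a bounded number of steps. At each step, the history determines finitely many options, each with a function $u:\mathcal X\to[-1,1]$ and an offset $c$. The *score* of an option is $u(D)+c$, and one option is chosen with probability proportional to $\exp(\gamma\cdot\text{score})$.

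**Lemma 5.1.** *Suppose that along every possible history, the chosen functions satisfy $\sum u(x)^2\le B$ for all $x$. Let $\gamma=\varepsilon/(2\sqrt{\ell(\ell+B)})$. Then an $\varepsilon$-DP mechanism coincides with the process except on an event of probability $\beta$.*

*Proof.* Use the scores $\langle v,u\rangle-\langle v',u^2\rangle+c$. Evaluate them at $v=h+Z$ and $v'=Z'$, where $Z\sim\mathcal Z_{2\ell/\varepsilon}$ and $Z'\sim\mathcal Z_{1/\gamma}$ are drawn once. Both vanish with probability at least $1-\beta$.

Fix a history and an element $x$. Define $p(v,v')$ and $G(v,v')$ as above, smoothing in both arguments. Let $B_x\le B$ be the sum of $u(x)^2$ over the chosen options. Let $V(v,v')$ be the sum, over the steps, of the mean of $u(x)^2$ under that step's selection probabilities.

Each second derivative of $\ln p$ in one coordinate is $-\gamma^2$ times a sum of variances. Since $u^4\le u^2$,
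$$\partial_{v'_x}\ln p=\gamma(V-B_x),\qquad\partial_{v'_x}^2\ln p\ge-\gamma^2V,\qquad\partial_{v_x}^2\ln p\ge-\gamma^2V.$$
Put $\bar V=\mathbb E_*V$. By (8), the same three relations hold for $G$ and $\bar V$.

The first two imply $\partial_{v'_x}\bar V\ge-\gamma\bar V$. So increasing $v'_x$ by $y\ge0$ multiplies $\bar V$ by at least $e^{-\gamma y}$. Integrating the first relation over $0\le y\le1/\gamma$ and using (7), we get $(1-1/e)\bar V-B\le\ell$. Thus $\bar V\le2(\ell+B)$ everywhere, and the third relation gives (9). □

### 5.2 Answering Many Sums

We use selection-only multiplicative weights [8, 22], and peel off parts of the universe as in PREM [10].

*Proof of Lemma 2.4.* First let the functions be scalar, and rescale them so that $|f|\le1$. Put $P=\lfloor\log_2n\rfloor+1$ and $K=\ln(en|\mathcal X|)$. Let $\Phi$ contain $\pm2^{-i}f$ and $\pm2^{-i}f^2$ for every $f$ and every $1\le i\le P+1$.

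*The mechanism.* We make $P$ passes. A pass starts with an active set $U$, which is $\mathcal X$ in the first pass. Each $x\in U$ starts with weight $\hat h_x=1/|\mathcal X|$ and load 0. At each step we select one of the following options.

- A function $\phi\in\Phi$, with $u=(\phi-2\phi^2)\mathbf 1_U$ and $c=-\sum_{x\in U}\hat h_x\phi(x)$.
- The option *stop*, with $u=0$ and $c=\mu+1$, where $\mu$ is fixed below.

When $\phi$ is selected, each active $x$ has its weight multiplied by $1+\phi(x)$ and its load increased by $\phi(x)^2$. Elements whose load reaches $2K$ leave $U$.

The pass ends at *stop*, or after $\lceil nK\rceil+1$ steps. The weights of the elements still active become final, and the elements that left form the next active set. Elements that never receive a final weight get weight 0. We return $\hat f=\langle\hat h,f\rangle$.

*Privacy.* Since $|u|\le2|\phi|\le1$, Lemma 5.1 applies with $B=9KP$. For some $\mu=\tilde O(1/\varepsilon)$, a union bound shows that every selected score is within $\mu$ of the largest. Allow failure probability $\beta/3$ for this event and $\beta/3$ for Lemma 5.1.

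*Accuracy.* Every selected $\phi$ now has score at least 1. When *stop* is selected, all scores are at most $2\mu+1$.

Consider a pass that starts with $m$ active tuples, and the potential
$$\Psi=\sum_{x\in U}\big(h_x\ln(h_x/\hat h_x)-h_x+\hat h_x\big).$$
Its terms are nonnegative, so removing elements cannot increase it. Initially $\Psi\le\max\{mK,1\}$. Since $\ln(1+y)\ge y-y^2$ for $|y|\le1/2$, an update lowers $\Psi$ by at least the score plus $\sum_{t\in D_U}\phi(t)^2$.

Hence the pass ends with *stop*, and its tuples accumulate total load at most $mK$. So at most $m/2$ of them leave $U$, and no tuple is left after $P$ passes. Summing the stopping conditions over the passes, we obtain
$$\phi(D)-\langle\hat h,\phi\rangle\le2\|\phi\|_D^2+\lambda_0\quad\text{for all }\phi\in\Phi,\qquad\text{where }\lambda_0=P(2\mu+1).$$

Let $V=\|f\|_D^2\le n$. Apply this to $\pm\theta f$, where $\theta$ is the largest available $2^{-i}$ that is at most $\sqrt{\lambda_0/V}$. We get
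$$|\hat f-f(D)|\le4\sqrt{\lambda_0V}+2\lambda_0.$$
Applying it to $\pm f^2/4$ shows that the public number $\bar V=2\langle\hat h,f^2\rangle+8\lambda_0$ lies in $[V,\,3V+16\lambda_0]$. Thus $\mathrm{bar}_f=4\sqrt{\lambda_0\bar V}+2\lambda_0$ is valid, and it is at most $7\sqrt{\lambda_0V}+18\lambda_0$.

*Vector-valued functions.* Apply a uniformly random rotation of $\mathbb R^d$. With probability $1-\beta/3$, every coordinate of every $f(x)$ then has absolute value $\tilde O(\|f(x)\|/\sqrt d)$. Estimate all coordinates by one call to the scalar mechanism, rotate back, and let $\mathrm{bar}_f$ be the Euclidean norm of the coordinate bars. The triangle inequality gives
$$\mathrm{bar}_f\le7\sqrt{\lambda_0}\,\|f\|_D+\tilde O(\lambda_0)\max_x\|f(x)\|.\qquad\square$$
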